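# Exact Limits of Linear-Model Design in Waypoint-Constrained Trajectory Optimization for Feedback-Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In waypoint-constrained trajectory optimization (WCTO) for feedback-linearizable systems, the optimal spline may leave the region where the linearization is valid. A different linear model sometimes repairs this. We ask when a repair always exists, for fixed linearizing coordinates and time-invariant models. For a convex region and arbitrary closed waypoint sets, it does if and only if the region is a centered ellipsoid in a linear output, or an interval in a scalar output, and this output is right invertible without invariant zeros. For any open region, the same criterion governs tasks that start and end at the origin, once it is applied to the states that such tasks can visit. For other bounded convex shapes in such an output, we find the exact margin that tasks must leave. For symmetric shapes, it is set by the Banach–Mazur distance to the ball. With one input and full-state waypoints, the convex regions that can always be enforced are the boxes in position and velocity. As an application, every task for a single-link arm has a minimizer under some model, whereas two uncoupled arms have a feasible four-waypoint task with no local minimizer under any model.

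## I. Introduction

A planner that works in linearizing coordinates can meet waypoints with splines, but these coordinates seldom cover the whole state space. An arm must avoid its kinematic singularities, and a spline that crosses one describes no physical motion. Yang, Guillemet, El Rawas, Unser, and Jones [1] studied the resulting WCTO problem. We write it as

$$
\begin{aligned}
\min_{v}\ \ &\int_0^{t_N}(v-Fz)^\top R\,(v-Fz)\,\mathrm dt\\
\text{s.t.}\ \ &\dot z=Az+Bv,\quad z(0)=z_0,\quad z(t)\in\mathcal D_z,\\
&z(t_i)\in\mathcal C_i,\quad i=1,\dots,N,
\end{aligned}\tag{P}
$$

where $\mathcal D_z$ is the open validity region, $\mathcal C_i$ are the waypoint sets, and $(F,R)$ encodes the linear model.

They reduced (P) exactly to a finite-dimensional program and proved that a minimizer exists when an energy tube fits inside $\mathcal D_z$. On a single-link arm, they found a task whose computed spline is invalid for the Brunovský model and valid for another model. They left the systematic choice of the model for future work. This raises a prior question: *for which regions does every feasible task have a model under which (P) has a minimizer?* We have not found this question in the literature.

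We answer it through three contributions: 1) a necessary and sufficient condition on convex regions, for any number of inputs, which extends to all open regions for tasks that start and end at the origin; 2) the exact margin needed when the output has the required structure but its bounded convex constraint set is not a centered ellipsoid; and 3) a classification of convex regions for single-input systems with full-state waypoints. The positive results construct high-gain models and need no energy-tube assumption. The negative results give one task that defeats all models at once. Throughout, the models are time invariant, and the linearizing coordinates are fixed up to a linear change.

Section II collects background and earlier work. Section III states and proves the results. Section IV applies them to one arm and to two arms, and Section V concludes.

*Notation.* Calligraphic letters stand for sets and function spaces, and a bar over a set is its closure. We write $\|\cdot\|$ for the Euclidean or spectral norm, $[0,y]$ for the segment from $0$ to $y$, and $\partial$ for the time derivative when it acts on a function. The Sobolev spaces are $\mathcal H^k$ and $\mathcal W^{k,\infty}$.

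## II. Preliminaries and Related Works

### A. Linear Models of a Feedback-Linearizable System

Let a diffeomorphism $z=T(x)$ and a feedback turn a nonlinear system into $\dot z=Az+Bv$ on an open set $\mathcal D_z\subseteq\mathbb R^n$ that contains $0$. The pair $(A,B)$ is controllable, and $B\in\mathbb R^{n\times m}$ has full column rank. A *trajectory* is a solution with square-integrable input. It is *valid* if it stays in $\mathcal D_z$.

By [1, Prop. 2.1], one may change the state coordinates linearly and substitute $v=Fz+H\bar v$ with $H$ invertible. The coordinate change does not affect the physical problem, and $H$ can be absorbed into the weight. A *model* is therefore a pair $(F,R)$ with $R\succ0$. We set $A_F:=A+BF$ and

$$W(t):=\int_0^te^{A_Fs}BR^{-1}B^\top e^{A_F^\top s}\,\mathrm ds.$$

The cheapest trajectory from $\zeta$ to $\zeta'$ in time $\tau$, valid or not, is the *interpolant*

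$$z(t)=e^{A_Ft}\zeta+W(t)e^{A_F^\top(\tau-t)}W(\tau)^{-1}e,\qquad e:=\zeta'-e^{A_F\tau}\zeta.\tag{1}$$

Its cost is $e^\top W(\tau)^{-1}e$. In the bilinear form of the cost, it is orthogonal to every trajectory that vanishes at both ends.

### B. Zero-Free Outputs

**Definition 2.1.** A matrix $C\in\mathbb R^{q\times n}$ is *zero-free* if $\begin{bmatrix}A-\sigma I&B\\ C&0\end{bmatrix}$ has rank $n+q$ for every $\sigma\in\mathbb C$.

Equivalently, $(A,B,C)$ is right invertible and has no invariant zeros. The positions of a set of integrator chains form such an output. Their velocities do not.

**Lemma 2.1** (Morse form). *Let $C$ be zero-free. After a linear change of state coordinates and a regular static feedback,*

$$\dot z=(A_0+LC_0)z+B_0v,\qquad C=SC_0,$$

*for some matrix $L$ and an orthogonal $S$. Here $(A_0,B_0)$ consists of $m$ integrator chains $(z_{j,0},\dots,z_{j,r_j-1})$, and $C_0z=(z_{1,0},\dots,z_{q,0})$.*

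*Proof.* With $S$ merely invertible, this is Morse's canonical form [2], in which the rank condition removes the finite zeros and the left minimal indices. Order the first $q$ chains so that $r_1\ge\dots\ge r_q$. Factor $S=OG$ with $O$ orthogonal and $G$ lower triangular. For $j\le q$, replace $z_{j,k}$ by $\sum_{l\le j}G_{jl}z_{l,k}$. This change is well defined and invertible. It preserves the chains up to a regular feedback and replaces $S$ by $O$. ∎

### C. Keeping Trajectories in a Region

Tuning a differential operator to control the shape of its splines goes back to Schweikert's splines in tension [3], [4]. The sufficiency half of Theorem 3.4 is a higher-order form of that idea. For a fixed model, Aubin-Frankowski [5] enforces affine state constraints by tightening them at finitely many times.

In feedback design, high gain can cause peaking [6], [7]. Right invertibility and invariant zeros govern stabilization under output constraints [8] and enter the conditions for monotonic tracking [9]. We borrow these structural notions and the usual high-gain scaling. We also use the bound of a state by its input energy, which underlies the tube of [1]. The difference in WCTO is that the optimizer selects the state on each waypoint set. This selection is what restricts the shape of the region.

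## III. Main Results

Section III-A fixes the terminology. Section III-B constructs the models, and Section III-C characterizes the regions. Section III-D gives the margin for other shapes, and Section III-E treats full-state waypoints.

### A. Problem Formulation

A *task* consists of $z_0\in\mathcal D_z$, times $0=t_0<t_1<\dots<t_N$, and nonempty sets $\mathcal C_i\subseteq\mathcal D_z$ that are closed relative to $\mathcal D_z$. This includes the waypoint manifolds of [1]. We put $\mathcal C_0:=\{z_0\}$. A task is *feasible* if a valid trajectory meets its waypoints, which does not depend on the model. It is a *round trip* if $\mathcal C_0=\mathcal C_N=\{0\}$.

**Definition 3.1.** A model *solves* a task if (P) has a global minimizer. A task is *obstructed* if it is feasible and (P) has no local minimizer under any model.

Local minimality refers to the $\mathcal L^2$ distance between inputs. For an obstructed task, no choice of model can pass the a posteriori check of [1, Thm. 3.3].

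Let (R) be (P) without the path constraint and with each $\mathcal C_i$ replaced by $\overline{\mathcal C_i}$. By [1, Thm. 3.1], (R) has a global minimizer. A valid global minimizer of (R) is a global minimizer of (P).

### B. Models with Arbitrarily Small Overshoot

We seek models that forget each waypoint quickly, and for which the energy needed to reach $\zeta$ is close to $\|C\zeta\|^2$. When $A_F$ is Hurwitz, put

$$W:=W(\infty),\qquad E(t):=W^{-1/2}e^{A_Ft}W^{1/2},\qquad \hat C:=CW^{1/2}.$$

**Lemma 3.1.** *Let $C$ be zero-free and $h,M>0$. There is a sequence of models with $A_F$ Hurwitz, each with a rate $\lambda>0$, along which the following hold uniformly.*

1. $\hat CE(t)\hat C^\top=e^{-\lambda t}I+o(1)$ *for* $t\ge0$.
2. $\|W^{-1/2}\zeta\|\le\|C\zeta\|+o(1)$ *for* $\|\zeta\|\le M$.
3. $\|E(t)\|=o(1)$ *for* $t\ge h/2$.

*Proof.* The claim is unaffected by linear changes of the state and orthogonal changes of the output. We may thus use the form of Lemma 2.1 with $C=C_0$.

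*Step 1 (pure chains).* First ignore $L$. For $\epsilon>0$, give chain $j$ the virtual input $a_j(\partial)z_{j,0}$ with unit weight, where

$$a_j(s):=2^{-1/2}(1+s)(1+\epsilon s)^{r_j-1}.$$

This yields a Hurwitz pair $(A_\epsilon,B_\epsilon)$ with block-diagonal Gramian $W_\epsilon$. The matrix $Ce^{A_\epsilon t}W_\epsilon C^\top$ is diagonal, with entries $\frac1{2\pi}\int_{\mathbb R} e^{\mathrm i\omega t}|a_j(\mathrm i\omega)|^{-2}\,\mathrm d\omega$. As $\epsilon\to0$, they tend to $e^{-t}$ uniformly in $t\ge0$, since $|a_j(\mathrm i\omega)|^{-2}\to2/(1+\omega^2)$ in $\mathcal L^1$.

Write $a_j(s)=\sum_k\alpha_ks^k$. Let $p$ solve $a_j(-\partial)p=0$ with state $(1,0,\dots,0)$ at time $0$. It decays at $-\infty$, and its cost is

$$\int_{-\infty}^0\big[(a_j(\partial)p)^2-(a_j(-\partial)p)^2\big]\,\mathrm dt=4\sum_{k\text{ even},\ l\text{ odd}}\alpha_k\alpha_l\int_{-\infty}^0p^{(k)}p^{(l)}\,\mathrm dt.$$

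Integration by parts turns each integral into products $p^{(k')}(0)p^{(l')}(0)$ with $k'+l'=k+l-1$ and $k',l'<r_j$. Only the term $(k,l)=(0,1)$ survives. The cost is thus $2\alpha_0\alpha_1=1+(r_j-1)\epsilon$. Since $\zeta^\top W_\epsilon^{-1}\zeta$ is the least cost of reaching $\zeta$ on $(-\infty,0]$,

$$CW_\epsilon^{-1}C^\top\preceq(1+n\epsilon)I.\tag{2}$$

*Step 2 (scaling).* Let $\Delta$ multiply $z_{j,k}$ by $\lambda^{-k}$ for $j\le q$, and by $\lambda^{-k-1}$ for $j>q$. Then $\Delta A_0\Delta^{-1}=\lambda A_0$, $C\Delta^{-1}=C$, and $\Delta B_0$ has the same range as $B_0$. Hence we can choose a model with cost $\int\|\bar v\|^2\mathrm dt$ in which $\hat z:=\Delta z$ obeys

$$\dot{\hat z}=\lambda\tilde A\hat z+\sqrt\lambda\,B_\epsilon\bar v,\qquad\tilde A:=A_\epsilon+\lambda^{-1}\Delta LC.$$

Its Gramian in these coordinates is that of $(\tilde A,B_\epsilon)$.

Fix $\epsilon$ and let $\lambda\to\infty$. Then $\Delta\to C^\top C$ and $\tilde A\to A_\epsilon$. The Gramian tends to $W_\epsilon$, and $e^{\tilde At}\to e^{A_\epsilon t}$ uniformly on $[0,\infty)$, with a common exponential decay bound. This gives 3). Step 1 and (2) give 1) and 2) up to errors that vanish with $\epsilon$. It remains to let $\epsilon\to0$, with $\lambda$ large enough for each $\epsilon$. ∎

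**Theorem 3.1** (Small overshoot). *Let $C$ be zero-free and $h,M,\varepsilon>0$. There is a model with the following property. Take any task with $t_i-t_{i-1}\ge h$ and any points $\bar\zeta_i\in\mathcal C_i$, $i=0,\dots,N$, of norm at most $M$. Then the output $y=Cz$ of every global minimizer of (R) satisfies*

$$\|y(t)\|\le\|C\bar\zeta_i\|+\varepsilon,\tag{3}$$

$$\operatorname{dist}\big(y(t),[0,y(t_i)]\big)^2\le\|C\bar\zeta_i\|^2-\|y(t_i)\|^2+\varepsilon,\tag{4}$$

*where $t_i$ is a nearest one of $t_0,\dots,t_N$ to $t$.*

*Proof.* We use the models of Lemma 3.1 and the coordinates $\xi=W^{-1/2}z$. All error terms below are uniform over the tasks, including $N$. In these coordinates, the Gramian on $[0,t]$ is $I-E(t)E(t)^\top$, so $\|E(t)\|\le1$.

*Step 1 (waypoints).* By Lemma 3.1(3), the interpolant from $\xi$ to $\xi'$ in a time $\tau\ge h$ costs $\|\xi'\|^2+o(1)(\|\xi\|^2+\|\xi'\|^2)$. A minimizer consists of interpolants through its states $\xi_i:=\xi(t_i)$. Replacing one $\xi_i$ by $W^{-1/2}\bar\zeta_i$ changes at most two interpolants and cannot lower the cost. With Lemma 3.1(2), this gives

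$$\|\xi_i\|^2\le\|C\bar\zeta_i\|^2+o(1)\big(1+\max_j\|\xi_j\|^2\big).$$

This also holds for $i=0$. Taking the maximum over $i$ shows that the $\xi_i$ are uniformly bounded. Hence $\|\xi_i\|^2\le\|C\bar\zeta_i\|^2+o(1)$.

*Step 2 (between waypoints).* By (1) and Lemma 3.1(3), $y(t)=\hat C\tilde E\xi_i+o(1)$ on the half-intervals next to $t_i$. Here $\tilde E=E(t-t_i)$ after $t_i$, and $\tilde E=E(t_i-t)^\top$ before it. Since $\hat C\hat C^\top=I+o(1)$ and $\|\tilde E\|\le1$, we obtain (3).

Write $\xi_i=\hat C^\top y(t_i)+e_i$. Since $y(t_i)=\hat C\xi_i$, we have $\|e_i\|^2=\|\xi_i\|^2-\|y(t_i)\|^2+o(1)$. Lemma 3.1(1) gives

$$y(t)=e^{-\lambda|t-t_i|}y(t_i)+\hat C\tilde Ee_i+o(1),$$

which proves (4). ∎

**Corollary 3.1.** *Let $C$ be zero-free. Let $\mathcal K$ be open and star-shaped about $0$, with $\{z:Cz\in\mathcal K\}\subseteq\mathcal D_z$. Suppose that all points of least norm in each $\overline{C\mathcal C_i}$, $i=0,\dots,N$, lie in $\mathcal K$. Then some model solves the task, with a minimizer whose output stays in $\mathcal K$.*

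*Proof.* Let $\mathcal Y_i$ be the compact set of these points and $\varrho_i$ their norm. Choose $\bar\zeta_i$ with $\|C\bar\zeta_i\|^2\le\varrho_i^2+\varepsilon$ and apply Theorem 3.1. Since $y(t_i)\in\overline{C\mathcal C_i}$, (4) gives $\|y(t_i)\|^2\le\varrho_i^2+2\varepsilon$ and bounds the squared distance by $2\varepsilon$. As $\varepsilon\to0$, the point $y(t_i)$ approaches $\mathcal Y_i$. The whole output therefore approaches the compact set $\bigcup_i\bigcup_{y\in\mathcal Y_i}[0,y]\subset\mathcal K$. For small $\varepsilon$, it stays in $\mathcal K$. ∎

The hypothesis on $\mathcal C_i$ holds in each of three cases:

- $\mathcal C_i$ is a point with output in $\mathcal K$.
- $\mathcal K$ is a centered ball that meets $C\mathcal C_i$.
- $\mathcal K$ is an interval that contains $C\mathcal C_i$. An endpoint of $\mathcal K$ can then only be approached by points of smaller modulus.

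### C. Necessary and Sufficient Condition on the Region

For $h>0$, let $\mathcal U_h$ be the set of states $z(h)$ of valid trajectories with $z(0)=z(2h)=0$. It is open, since small interpolants can be added to a valid trajectory. It contains $0$ and grows with $h$, since one can wait at the origin. The union $\mathcal U:=\bigcup_h\mathcal U_h$ is the part of $\mathcal D_z$ that round trips can visit.

**Definition 3.2.** A set is *round* if it equals $\{z:Cz\in\mathcal K\}$, where $C$ has full row rank $q\ge1$. The set $\mathcal K$ is the open unit ball if $q\ge2$. It is an open interval containing $0$, possibly unbounded, if $q=1$.

Fix a smooth diffeomorphism $\Phi$ from an open subset of $\mathbb R^n$ onto an open set containing $\overline{\mathcal D_z}$. A *segment* is the intersection of $\mathcal D_z$ with the image under $\Phi$ of a closed line segment. The identity is always an admissible $\Phi$. If $T$ extends to an admissible $\Phi$, then its segments are defined by affine constraints on the physical state, as in [1].

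**Theorem 3.2** (Characterization). *For every open $\mathcal D_z$ containing $0$, the following are equivalent.*

1. *Every feasible round trip is solved by some model.*
2. *No round trip with at most $2n^2$ equally spaced waypoints, alternating between segments and the origin, is obstructed.*
3. *$\mathcal U$ is round with a zero-free $C$.*

*If $\mathcal D_z$ is convex, these conditions imply that $\mathcal U=\mathcal D_z$ and that every task is solved by some model.*

Necessity rests on the fact that a model acts on an isolated waypoint through one quadratic form.

**Lemma 3.2.** *For each model and each $h>0$, there is $P\succ0$ with the following property. Suppose that $\mathcal C_{i\pm1}=\{0\}$ and $t_{i\pm1}=t_i\pm h$. If $z^\star$ is a local minimizer of (P), then $z^\star(t_i)$ lies in $\mathcal U_h$ and locally minimizes $\zeta^\top P\zeta$ on $\mathcal C_i$.*

*Proof.* Let $\ell_\zeta$ consist of the interpolants from $0$ to $\zeta$ and back on $[t_{i-1},t_{i+1}]$, extended by zero. It is linear in $\zeta$, and its cost is a positive definite form $\zeta^\top P\zeta$. The state $\zeta^\star:=z^\star(t_i)$ lies in $\mathcal U_h$ by definition. For $\zeta\in\mathcal C_i$ near $\zeta^\star$, the trajectory $z^\star+\ell_{\zeta-\zeta^\star}$ is feasible and close to $z^\star$. By the orthogonality of interpolants, its cost differs from that of $z^\star$ by $\zeta^\top P\zeta-\zeta^{\star\top}P\zeta^\star$. ∎

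*Proof of Theorem 3.2.* Clearly 1) implies 2). Suppose that 3) holds. For a round trip, replacing $\mathcal D_z$ by $\mathcal U$ and $\mathcal C_i$ by $\mathcal C_i\cap\mathcal U$ does not change (P). Corollary 3.1 then gives 1).

We now assume 2) and prove 3). If $\mathcal D_z=\mathbb R^n$, take $\mathcal K=\mathbb R$ and let $Cz$ be the first state of a Brunovský chain. So let $\mathcal D_z\neq\mathbb R^n$, and fix $h>0$.

*Step 1 (exits).* An *exit* is a curve $\gamma(s)=\Phi(x+sd)$ with $\gamma(0)\notin\mathcal U_h$ and $\gamma(s)\in\mathcal U_h$ for all small $s>0$. Let $\mathcal P$ be the compact convex set of positive semidefinite $n\times n$ matrices of trace one. We claim:

(†) There is no family of at most $n^2$ exits, with a common $\delta>0$, such that for every $P\in\mathcal P$ some member has $\gamma^\top P\gamma$ strictly increasing on $[0,\delta]$.

Otherwise, shrink $\delta$ so that $\gamma((0,\delta])\subset\mathcal U_h$ for every member. Form the round trip with spacing $h$ that visits each segment $\gamma([0,\delta])\cap\mathcal D_z$ and returns to the origin after each. It is feasible. Given a model, normalize the matrix $P$ of Lemma 3.2. On one of the segments, the only possible local minimizer of its form is $\gamma(0)$, which is not in $\mathcal U_h$. The task is therefore obstructed, contrary to 2).

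*Step 2 (a common quadratic form).* Each exit defines a closed convex set $\{P\in\mathcal P:\gamma(0)^\top P\gamma'(0)\le0\}$. Suppose that these sets have no common point. Since $\mathcal P$ has dimension $n(n+1)/2-1$, Helly's theorem gives at most $n(n+1)/2\le n^2$ exits $\gamma_j$ whose sets have none. The function $\max_j\gamma_j(0)^\top P\gamma_j'(0)$ then has a positive minimum on $\mathcal P$. By uniform continuity, this contradicts (†). Hence some $P\in\mathcal P$ satisfies

$$\gamma(0)^\top P\gamma'(0)\le0\quad\text{for every exit }\gamma.\tag{5}$$

It follows that a $C^1$ path $\sigma$ with $(\sigma^\top P\sigma)'<0$ cannot leave $\mathcal U_h$. Indeed, suppose that it does, and stop it at its first point outside $\mathcal U_h$. It then lies in the range of $\Phi$. Inscribe a polygon in $\Phi^{-1}\circ\sigma$. If the polygon is fine enough, the form has negative derivative along the image of each edge. This image has a first point outside $\mathcal U_h$. Reversing the edge that arrives there gives an exit that violates (5).

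*Step 3 ($\mathcal U_h$ is round).* Write $P=C^\top C$ with $C$ of full row rank $q$. Let $0<\|C\zeta'\|<\|C\zeta\|$, and assume that $C\zeta$ and $C\zeta'$ have the same sign if $q=1$. Polar coordinates give a smooth path from $\zeta$ to $\zeta'$ along which $\|C\sigma\|^2$ has negative derivative. Thus $\zeta\in\mathcal U_h$ implies $\zeta'\in\mathcal U_h$. Since $\mathcal U_h$ is open, there is a round set $\mathcal V\supseteq\ker C$ with

$$\mathcal V\setminus\ker C\subseteq\mathcal U_h\subseteq\mathcal V.$$

Suppose that some $\xi\in\ker C$ is not in $\mathcal U_h$. Then $n\ge2$. Also $\xi\in\overline{\mathcal U_h}$, so $\xi=\Phi(x)$ for some $x$. Choose a basis $d_1,\dots,d_n$ with $C\Phi'(x)d_k\ne0$. Both halves of each curve $\gamma_k(s)=\Phi(x+sd_k)$ are then exits.

For $P'\in\mathcal P$, put $f_k:=\gamma_k^\top P'\gamma_k$. If $P'\xi\neq0$, some $f_k'(0)$ is nonzero. If $P'\xi=0$, some $f_k''(0)=2\gamma_k'(0)^\top P'\gamma_k'(0)$ is positive. By compactness, there is $\delta>0$ such that, for every $P'$, some $f_k$ is strictly monotone or strictly convex on $[-\delta,\delta]$. In both cases it increases strictly along one of the two halves. These $2n\le n^2$ exits contradict (†). Hence $\mathcal U_h=\mathcal V$.

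*Step 4 ($\mathcal U_h$ does not depend on $h$).* Let $h<h'$, and now write $\mathcal U_{h'}=\{z:Cz\in\mathcal K\}$. By controllability, there is a least $k$ with $CA^kB\ne0$. Choose $b=A^kBe$ with $Cb\ne0$.

Suppose that $\zeta\in\mathcal U_{h/2}$ and $\zeta+sb\in\mathcal U_{h'}$. Let $\phi$ be smooth on $[-\epsilon,\epsilon]$ with values between $0$ and $s$, equal to $s$ near $0$ and to $0$ near $\pm\epsilon$. The input $v=\phi^{(k+1)}e$ admits the trajectory

$$z(t)=e^{At}\zeta+\sum_{j=0}^k\phi^{(k-j)}(t)A^jBe+\int_0^te^{A(t-r)}Ab\,\phi(r)\,\mathrm dr.$$

It satisfies $z(0)=\zeta+sb$, $z(\pm\epsilon)=\zeta+O(\epsilon)$, and $Cz(t)=C(\zeta+\phi(t)b)+O(\epsilon)$. For small $\epsilon$, it stays in the convex open set $\mathcal U_{h'}$ and has both ends in $\mathcal U_{h/2}$. Hence $\zeta+sb\in\mathcal U_{h/2+\epsilon}\subseteq\mathcal U_h$.

Thus $\mathcal U_h$ and $\mathcal U_{h'}$ coincide in the open set $\mathcal U_{h/2}+\mathbb Rb$. This set meets every component of the boundary of $\mathcal U_{h'}$. Each component is a connected analytic hypersurface, and the boundary of $\mathcal U_h$ is the zero set of a polynomial. By the identity theorem, the boundary of $\mathcal U_{h'}$ lies in that of $\mathcal U_h$.

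Now $\overline{\mathcal U_{h'}}$ is the closed convex hull of its boundary and of $\mathcal U_{h'}\cap\mathbb Rb$. It therefore lies in $\overline{\mathcal U_h}$. Both sets are open and convex, so $\mathcal U_h=\mathcal U_{h'}$. Hence $\mathcal U=\mathcal U_h=\{z:Cz\in\mathcal K\}$ for every $h$.

*Step 5 ($C$ is zero-free).* Otherwise, there are $\sigma\in\mathbb C$ and complex vectors $(\eta,g)\ne0$ with $\eta^\top B=0$ and $\eta^\top A=\sigma\eta^\top+g^\top C$. Controllability gives $g\neq0$, and the row rank of $C$ gives $\eta\ne0$. By Step 4, each $\zeta\in\mathcal U$ is reached from $0$ in any time $h$ by a trajectory in $\mathcal U$. Along it,

$$\eta^\top\zeta=\int_0^he^{\sigma(h-t)}g^\top Cz(t)\,\mathrm dt.\tag{6}$$

If $q\ge2$, then $\mathcal K$ is bounded, and $h\to0$ gives $\eta^\top\zeta=0$ on $\mathcal U$. This is impossible.

If $q=1$, then $\mathcal K\neq\mathbb R$, so we may rescale $C$ to have $\mathcal K\subseteq(-\infty,1)$. Multiply $(\eta,g)$ by a unimodular constant so that $\operatorname{Re}g>0$ and $\operatorname{Re}\eta\ne0$. For small $h$, the weight in (6) has positive real part, so $\operatorname{Re}\eta^\top\zeta\le O(h)$. Thus $\operatorname{Re}\eta^\top\zeta\le0$ on a neighborhood of $0$, which is again impossible. This proves 3).

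*Step 6 (convex regions).* If $\mathcal D_z$ is convex and 3) holds, then $\mathcal D_z$ contains $\ker C$ and is invariant under translation by it. Hence $\mathcal D_z=\{z:Cz\in C\mathcal D_z\}$. Corollary 3.1 with point waypoints gives a valid round trip through each state of $\mathcal D_z$, so $\mathcal D_z=\mathcal U$. The same corollary then applies to every task. ∎

### D. Exact Margin for Other Shapes

When the output is zero-free but its constraint set is not a centered ellipsoid, we ask how much room a task must leave. Ellipsoids below are open and centered at $0$.

**Theorem 3.3** (Exact margin). *Let $\mathcal D_z=\{z:Cz\in\mathcal K\}$, where $C$ is zero-free, $q\ge2$, and $\mathcal K$ is bounded, open, convex, and contains $0$. Let $0<\rho\le1$.*

1. *If $\rho\mathcal K\subseteq\mathcal E\subseteq\mathcal K$ for an ellipsoid $\mathcal E$, then every task with a feasible trajectory in $\rho\mathcal D_z$ is solved by some model.*
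2. *Otherwise, some round trip with a feasible trajectory in $\rho\mathcal D_z$ is obstructed. Its waypoint sets are smooth arcs and the origin.*

*Proof.* For 1), change the output coordinates so that $\mathcal E$ is the unit ball. Every $C\mathcal C_i$ meets $\mathcal E$, so Corollary 3.1 applies.

For 2), let $P$ be a positive semidefinite $q\times q$ matrix of trace one, and put $f(y):=y^\top Py$. We construct a smooth arc from $\rho\mathcal K$ to the complement of $\mathcal K$ along which $f$ has negative derivative.

If $P\succ0$, let $y'$ minimize $f$ outside $\mathcal K$. The ellipsoid $\{f<f(y')\}$ lies in $\mathcal K$, so it does not contain $\rho\mathcal K$. Since $\rho\mathcal K$ is open, it has a point $y$ with $f(y)>f(y')$. Polar coordinates for $f$ give the arc from $y$ to $y'$. If $P$ is singular, take $y\in\rho\mathcal K$ with $f(y)>0$, and move straight to $y/2+y''$ with $y''\in\ker P$ large.

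Stop the arc when it first leaves $\mathcal K$, and remove this last point. The same arc serves all matrices near $P$. By compactness, finitely many arcs serve all $P$.

Lift these arcs by a right inverse $C^+$ of $C$, and alternate the lifted arcs with the origin at equal spacing. By Corollary 3.1 applied to $\rho\mathcal K$, a trajectory in $\rho\mathcal D_z$ meets these waypoints at the starting points of the arcs. For any model, the form of Lemma 3.2, composed with $C^+$, decreases strictly along one of the half-open arcs. It has no local minimizer there, so the task is obstructed. ∎

**Remark 3.1** (Banach–Mazur distance). The largest admissible $\rho$ is $1/d(\mathcal K)$, where $d(\mathcal K)$ is the least $d$ with $\mathcal E\subseteq\mathcal K\subseteq d\mathcal E$ for some ellipsoid $\mathcal E$. For symmetric $\mathcal K$, this is the Banach–Mazur distance to the Euclidean ball. John's theorem [10] gives $d(\mathcal K)\le\sqrt q$ in that case, and the cube attains this bound.

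### E. Full-State Waypoints

The obstructions above use waypoint sets of positive dimension. We now consider *full-state* tasks, in which every $\mathcal C_i$ is a point. Then (P) has a local minimizer if and only if the concatenation of the interpolants is valid. Indeed, a small step toward this spline keeps any other feasible trajectory valid and lowers its cost.

Let $m=1$ and $n\ge2$, and use Brunovský coordinates $z=(p,\dot p,\dots,p^{(n-1)})$. The costs of the models are $\int(a(\partial)p)^2\mathrm dt$, where $a$ is any real polynomial of degree $n$.

**Theorem 3.4** (Position and velocity bounds). *Let $m=1$ and $n\ge2$, and let $\mathcal D_z$ be convex. If*

$$\mathcal D_z=\{z:\ p\in\mathcal I_0,\ \dot p\in\mathcal I_1\}\tag{7}$$

*for open intervals $\mathcal I_0,\mathcal I_1$, possibly unbounded, then every feasible full-state task is solved by some model. Otherwise, some full-state round trip is obstructed.*

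*Proof. Step 1 (tension).* Assume (7) and take $a(s)=s(1+s/\lambda)^{n-1}$. On an interval $[0,\tau]$ between waypoints, the interpolant solves $a(-\partial)a(\partial)p=0$. Hence

$$\dot p(t)=\kappa+f_0(\lambda t)+f_1(\lambda(\tau-t)),$$

where each $f_i(s)$ is $e^{-s}$ times a polynomial of degree at most $n-2$. The $2n-1$ coefficients are determined by $\int_0^\tau\dot p\,\mathrm dt$ and by $\lambda^{-j}p^{(j+1)}$, $0\le j\le n-2$, at both ends.

As $\lambda\to\infty$, this linear system tends to a nonsingular one. Its solution is $\kappa=(p(\tau)-p(0))/\tau$, $f_0=(\dot p(0)-\kappa)\vartheta$, and $f_1=(\dot p(\tau)-\kappa)\vartheta$, where

$$\vartheta(s):=e^{-s}\sum_{j\le n-2}s^j/j!\in(0,1].$$

Thus $p$ tends uniformly to the chord, and $\dot p$ uniformly approaches the convex hull of $\dot p(0)$, $\kappa$, and $\dot p(\tau)$. Feasibility gives $\kappa\in\mathcal I_1$. All interpolants of the task are therefore valid for large $\lambda$.

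For the converse, assume that no full-state round trip is obstructed. If $\mathcal D_z$ constrains at most $p$, then (7) holds. Otherwise, write $\mathcal D_z=\mathcal G\times\mathbb R^{n-1-d}$ with $\mathcal G\subset\mathbb R^{d+1}$ and $d\ge1$ minimal. By convexity, there is a polynomial $c$ of degree $d$ such that $c(\partial)p<1$ along all valid trajectories.

*Step 2 (a limiting model).* A *loop* is a compactly supported $p\in\mathcal H^n(\mathbb R)$ whose state is valid. Let $\mathcal J$ be a compact interval and $a\ne0$ a polynomial of degree $k\le n$. Define $\Pi_{a,\mathcal J}p$ as the function in $\mathcal H^k(\mathbb R)$ that equals $p$ outside $\mathcal J$ and solves $a(-\partial)a(\partial)x=0$ inside. This boundary value problem is uniquely solvable, since a homogeneous solution has compact support and satisfies $\int(a(\partial)x)^2\mathrm dt=0$.

For each loop $p$, fix $\theta>0$ such that $-\theta p$ is a loop. Let $\mathcal A(p,\mathcal J)$ be the set of polynomials $a$ of degree $n$, with unit coefficient norm, for which $\Pi_{a,\mathcal J}p$ and $-\theta\Pi_{a,\mathcal J}p$ are loops. Finitely many loops can be run one after another in a single round trip, with consecutive waypoints at the ends of each chosen interval. Hence any finitely many of the sets $\mathcal A(p,\mathcal J)$ intersect. By compactness, their closures share a polynomial $a\neq0$, of some degree $k\le n$.

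Fix $p$ and $\mathcal J$. Take $a_j\to a$ in $\mathcal A(p,\mathcal J)$, and put $x_j:=\Pi_{a_j,\mathcal J}p$. Then $-1/\theta<c(\partial)x_j<1$, and $x_j=p$ outside $\mathcal J$. So the $x_j$ are bounded in $\mathcal W^{d,\infty}(\mathbb R)$. By optimality, $a_j(\partial)x_j$ is bounded in $\mathcal L^2(\mathbb R)$.

A weak-* limit point $x$ thus has $a(\partial)x\in\mathcal L^2$, so $x\in\mathcal H^k$ by the Fourier transform. The differential equation and the closed convex constraints pass to the limit. We conclude that, for every loop and interval,

$$x=\Pi_{a,\mathcal J}p\in\mathcal W^{d,\infty}(\mathbb R),\qquad(x,\dots,x^{(d)})\in\overline{\mathcal G}\ \text{ inside }\mathcal J.\tag{8}$$

*Step 3 ($k=d=1$).* Suppose that $k<d$. Take a loop that vanishes near the right end of $\mathcal J$ and has a zero of order exactly $k$ at the left end. Then $x=0$ inside $\mathcal J$, and $x^{(k)}$ jumps. This contradicts (8), so $k\ge d$.

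Suppose that $k\ge2$. The last coordinate axis meets $\mathcal G$ in an interval with a finite endpoint $\beta$. Replacing $\mathcal D_z$ by $-\mathcal D_z$ if needed, we take $\beta>0$. Let $\psi^{(d)}(t)=\Lambda e^{-\Lambda t}$ with $\Lambda>0$. Put $\phi:=\beta t^d/d!-\epsilon\psi$, with $\epsilon>0$ so small that $0<\phi^{(d)}<\beta$ on $[0,1]$. Extend $\phi$ smoothly from $[0,1]$ to $[-1,2]$, with $0\le\phi^{(d)}<\beta$ and $\phi^{(d)}=0$ near the ends.

For small $h$, the function $h^d\phi(t/h)$ is valid on $[-h,2h]$ and has end states of size $O(h)$. By controllability, it extends to a loop. Apply (8) with $\mathcal J=[0,h]$. Since $h^ka(s/h)$ tends to a nonzero multiple of $s^k$, the function $h^{-d}x(ht)$ converges smoothly on $[0,1]$ to $\mathsf H\phi$. Here $\mathsf H$ denotes Hermite interpolation of degree at most $2k-1$, matching the derivatives of order below $k$ at $0$ and $1$.

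The derivatives of $x$ of order below $d$ are $O(h)$, so (8) gives $(\mathsf H\phi)^{(d)}\le\beta$. Since $\mathsf H$ reproduces $t^d$, the polynomial $\chi:=(\mathsf H\psi)^{(d)}$ is nonnegative on $[0,1]$. Let $\Lambda\to\infty$ and use the interpolation conditions.

- If $d=1$, then $\chi(0)=\Lambda$, while $\int_0^1\chi\,\mathrm dt\le1$.
- If $d\ge2$, then $\int_0^1\chi\,\mathrm dt\to1$, while $\int_0^1t\chi\,\mathrm dt\to0$.

Both contradict the equivalence of norms on polynomials of degree below $2k$. Hence $k=d=1$.

*Step 4 (the box).* The function $x$ in (8) now solves $\ddot x=\mu^2x$ inside $\mathcal J$, for a fixed $\mu\ge0$. Let $\mathcal I_0:=\{p:(p,0)\in\mathcal G\}$. On $\mathcal I_0$, define $g(p):=\sup\{\nu:(p,\nu)\in\mathcal G\}$. This function is positive and concave, and it is finite everywhere or nowhere.

Suppose that it is finite. Take $p_1<p_2$ in $\mathcal I_0$, and put $\tau:=\int_{p_1}^{p_2}\mathrm dp/g(p)$. For smooth $\tilde g$ with $0<\tilde g<g$, the solution of $\dot p=\tilde g(p)$ from $p_1$ to $p_2$ is valid. It extends to a loop: cut the velocity off smoothly in a short time at each end, and then move slowly to the origin. Applying (8) and letting $\tilde g\to g$, we obtain a solution of $\ddot x=\mu^2x$ with $x(0)=p_1$, $x(\tau)=p_2$, and $(x,\dot x)\in\overline{\mathcal G}$.

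By the maximum principle, $x$ stays in the convex hull of $\{0,p_1,p_2\}$, which lies in $\mathcal I_0$. Hence $\dot x\le g(x)$. Since $\int_0^\tau\dot x/g(x)\,\mathrm dt=\tau$, equality holds throughout. The quantity $\dot x^2-\mu^2x^2$ is conserved, and $p_1,p_2$ were arbitrary. Therefore

$$g(p)=\sqrt{g(0)^2+\mu^2p^2}\quad\text{on }\mathcal I_0.$$

Concavity forces $\mu=0$, so $g$ is constant. The same argument applies to the lower boundary. Thus $\mathcal G\cap(\mathcal I_0\times\mathbb R)=\mathcal I_0\times\mathcal I_1$ for an open interval $\mathcal I_1$ containing $0$.

Finally, let $p^*$ be a finite endpoint of $\mathcal I_0$. A supporting line of $\mathcal G$ at $(p^*,0)$ also supports this box in the interior of a vertical side, so it is vertical. Hence $\mathcal G\subseteq\mathcal I_0\times\mathbb R$, which proves (7). ∎

## IV. Worked Examples

We apply the results to the arm of [1] with unit length. The calculations are exact.

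### A. One Arm

The arm has angle $\theta$ and linearizing coordinates $(p,\dot p)$ with $p=\sin\theta$. Its region $\{|p|<1\}$ is round, and $p$ is zero-free. By Theorem 3.2, every task is solved by some model. The models of Lemma 3.1 have a virtual input proportional to $(\partial+\lambda)(\partial+\lambda/\epsilon)p$.

The choice can be made uniformly. Fix $h>0$ and a compact subset of $\mathcal D_z$. By (3), one model solves all tasks with spacing at least $h$ whose sets $\mathcal C_0,\dots,\mathcal C_N$ all meet this compact set, regardless of $N$.

Adding the limit $|\dot p|<1$ separates the two classifications. The region is then a box, so every feasible full-state task is solved by some model. It is not round, so some task with segment waypoints is obstructed. For the disc $p^2+\dot p^2<1$, Theorem 3.4 gives an obstructed full-state task.

### B. Two Arms

Take two uncoupled copies of the arm. The region $\{|p_1|<1,\ |p_2|<1\}$ is not round. We give an obstructed task that uses only affine equalities on the physical state.

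The arms rest at the origin at $t=0,2,4$. They are also at rest at $t=1$ and $t=3$, where

$$\theta_1(1)+\theta_2(1)=120^\circ,\qquad\theta_1(3)-\theta_2(3)=120^\circ.\tag{9}$$

**Proposition 4.1.** *This task has a feasible trajectory with $|\theta_1|,|\theta_2|\le60^\circ$. It has no local minimizer under any model, including models that couple the arms.*

*Proof.* Monotone rest-to-rest motions to $(60^\circ,60^\circ)$ and $(60^\circ,-60^\circ)$ give the feasible trajectory.

On states at rest, the form of Lemma 3.2 reads $P_{11}p_1^2+2P_{12}p_1p_2+P_{22}p_2^2$, with $P_{11},P_{22}>0$. Suppose that $P_{12}\ge0$. The first set in (9) is given by $\theta_{1,2}=\pi/3\pm s/2$ with $|s|<\pi/3$. On it, the form equals a constant plus $\alpha\cos s+\beta\sin s$, where

$$\alpha=P_{12}+\tfrac14(P_{11}+P_{22})>0,\qquad\beta=\tfrac{\sqrt3}{4}(P_{11}-P_{22}).$$

Its derivative is $(\beta-\alpha\tan s)\cos s$. This vanishes at most once, and then changes sign from positive to negative. Hence there is no local minimizer. If $P_{12}<0$, the same argument applies to the second set after replacing $\theta_2$ by $-\theta_2$. ∎

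For $m\ge2$ arms, Theorem 3.3 gives the exact threshold for arbitrary waypoint sets. Every task that can be completed with all $|\sin\theta_j|<1/\sqrt m$ is solved by some model, and no larger constant has this property. For two arms, the threshold is $45^\circ$.

## V. Conclusion

We determined when the choice of a time-invariant linear model guarantees a minimizer of WCTO. Among convex regions, it does so for all tasks exactly when the region is round in a zero-free output. Other bounded convex shapes in such an output require a margin given by ellipsoidal approximation. With one input and full-state waypoints, the only convex constraints that can always be enforced are separate bounds on position and velocity.

The constructed models have high gain, and we do not bound their physical effort. Time-varying models, nonlinear changes of the linearizing coordinates, and the multi-input classification for full-state waypoints remain to be studied.
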